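\documentclass[12pt]{article}

\usepackage{geometry}

\def\eop{\hfill$\fbox{}$\medskip}
\def\NS{$R|r_j, pmtn\mbox{-}nosplit|C_{\max}$}

\newtheorem{Theorem}{Theorem}
\newtheorem{cor}{Corollary}

\title{A Short NP-hardness Proof for No-Split Preemptive Scheduling
of Unrelated Machines with Release Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization for preemptive jobs with release times on
$m$ unrelated machines, where the part of a job given to a machine must be
processed there in one piece. Vakhania proved this problem NP-hard by a
reduction from PARTITION with three machines and four auxiliary jobs. We give
a simpler proof with two machines, two auxiliary jobs and only one job released
after time 0. It rests on the fact that an uninterrupted job which takes two
thirds of a schedule covers the middle third. The same instance yields both of
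Vakhania's corollaries, on schedules with at most $m-1$ preemptions and on
no-split schedules that respect an optimal linear programming solution. With
small changes, the argument also gives NP-hardness for three machines without
release times, and strong NP-hardness with release times when $m$ is part of
the input.
\end{abstract}

\section{Introduction}

In problem $R|r_j,pmtn|C_{\max}$ we are given $n$ jobs and $m$ {\em unrelated}
machines. Job $j$ has an integer {\em release time} $r_j\ge 0$, and machine $i$
alone would complete it in a positive integer {\em processing time} $p_{ij}$.
A schedule processes each job in finitely many {\em pieces}, a piece being a
maximal half-open time interval that the job spends on one machine. Every piece
of a job after the first counts as a {\em preemption}. Write $t_{ij}$ for the
total time of job $j$ on machine $i$. The schedule is {\em feasible} if pieces
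of the same job or on the same machine do not overlap, no job starts before its
release time, and $\sum_i t_{ij}/p_{ij}=1$ for each $j$. We consider only
feasible schedules, and wish to minimize the {\em makespan} $C_{\max}$, the
time at which the last piece ends.

Call a schedule {\em no-split} if each job has at most one piece on each
machine. A job may thus move to another machine, but it may not come back.
The problem restricted to such schedules is denoted by \NS. Vakhania
\cite[Theorem 1]{V} proved that it is NP-hard. His reduction from PARTITION
uses three machines, three distinct release times, and four auxiliary jobs of
four different lengths in addition to the jobs that represent the items. The
proof goes through the machines and determines the position of every piece of
every auxiliary job.

Here we prove the theorem with two machines and two auxiliary jobs of equal
length, and we look only at the middle third of the schedule. One auxiliary
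job is so long that it covers the middle third on machine 2, wherever it is
placed. The other cannot wait, so it spends the middle third on machine 1,
where it separates the items into two equal halves. All processing times are
finite integers, and the only result that the proof quotes is the
NP-completeness of PARTITION. The proof is in Section 3, together with the two
corollaries stated in \cite{V}. Section 4 gives two variations of the argument.
Section 5 shows that a reduction of this form cannot use fewer machines or
fewer auxiliary jobs.

Let us finally indicate the related work and the ideas that we borrow. Without
the no-split condition and without release times, the problem is solved by
linear programming (Lawler and Labetoulle \cite{LL}). Encoding PARTITION by a
job that is forced into the middle of a machine is the classical ``enforcer''
technique, see Garey and Johnson \cite{GJ}. Gonzalez and Sahni \cite{GS} used
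as an enforcer a job that passes through the machines with no time to spare,
in their proof for the three-machine open shop. Such a job also appears in
\cite{V}. The non-preemptive two-machine open shop is NP-hard with release
times or, symmetrically, with due dates \cite{GLLR,LLR}. Once the times
$t_{ij}$ are fixed, our instance becomes an open shop of this kind, and we
claim nothing new about open shops.

The closest later work is that of Lenstra and Vakhania \cite{LV}, who also
prove that the no-split condition makes preemptive scheduling of unrelated
machines NP-hard. Their abstract states this without release times, and we
claim no priority for the statements in Section 4. Only the abstract of
\cite{LV} was available to us, so our direct comparison of proofs is with
\cite{V}. By Section 5, however, any hardness proof without release times
needs at least three machines, unless P$=$NP.

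\section{Distributions and linear programs}

This section is not used in the proof of Theorem \ref{main}. Following
\cite{V}, a {\em distribution} is a choice of numbers $t_{ij}\ge 0$ with
$\sum_i t_{ij}/p_{ij}=1$ for all $j$. A schedule {\em respects} it if job $j$
spends exactly $t_{ij}$ time units on machine $i$, for all $i$ and $j$. A
distribution is {\em optimal} if it minimizes $C$ subject to
\begin{equation}\label{load}
\sum_{j=1}^n t_{ij}\le C, \ \ \ i=1,\dots,m,
\end{equation}
\begin{equation}\label{job}
r_j+\sum_{i=1}^m t_{ij}\le C, \ \ \ j=1,\dots,n.
\end{equation}
This is program LP3 of \cite{V}. Its value is a lower bound on the makespan of
any schedule. Program LP2 omits the terms $r_j$, and program LP1 omits
inequalities (\ref{job}) altogether.

\section{NP-hardness results}

In PARTITION we are given positive integers $z_1,\dots,z_k$ with even sum $2B$,
and ask whether they can be divided into two groups $P_1$ and $P_2$ of sum $B$
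each. This problem is NP-complete \cite{K}.

\begin{Theorem}\label{main}
\NS\ is NP-hard, even if $m=2$ and all jobs but one are released at time 0.
\end{Theorem}
Proof. Given an instance of PARTITION, take two machines, $k$ {\em partition}
jobs $Z_1,\dots,Z_k$, and two auxiliary jobs $X$ and $Y$:

\begin{center}
\begin{tabular}{c|c|c|c}
job & release time & time on machine 1 & time on machine 2\\ \hline
$Z_j$ & $0$ & $z_j$ & $2z_j$\\
$Y$   & $0$ & $4B$  & $2B$\\
$X$   & $B$ & $2B$  & $2B$
\end{tabular}
\end{center}

\noindent If PARTITION has a solution $P_1,P_2$, then Fig.~\ref{fig} shows a
no-split schedule with makespan $3B$.

\begin{figure}[ht]
\centering
\setlength{\unitlength}{1mm}
\begin{picture}(118,23)
\put(0,14){\makebox(22,8)[l]{machine 1}}
\put(0,6){\makebox(22,8)[l]{machine 2}}
\put(24,14){\framebox(30,8){$P_1$}}
\put(54,14){\framebox(30,8){$X$}}
\put(84,14){\framebox(30,8){$P_2$}}
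\put(24,6){\framebox(60,8){$Y$}}
\put(84,6){\framebox(30,8){$X$}}
\put(24,2){\makebox(0,0){$0$}}
\put(54,2){\makebox(0,0){$B$}}
\put(84,2){\makebox(0,0){$2B$}}
\put(114,2){\makebox(0,0){$3B$}}
\end{picture}
\caption{The schedule obtained from a solution to PARTITION.}
\label{fig}
\end{figure}

Conversely, take a no-split schedule with makespan at most $3B$. Even at their
best speeds the jobs need $2B+2B+2B$ time units, which is all that the two
machines have. So no job spends any time on a machine where it is slower.
Thus each $Z_j$ is a single piece on machine 1, and $Y$ is a single piece on
machine 2.

Every interval of length $2B$ inside $[0,3B)$ contains $[B,2B)$, so $Y$
occupies machine 2 during $[B,2B)$. Job $X$ needs $2B$ time units within
$[B,3B)$, so it runs throughout that interval. Hence $X$ occupies machine 1
during $[B,2B)$. Each $Z_j$ therefore lies within $[0,B)$ or within $[2B,3B)$.
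Since the $z_j$ add up to $2B$, both groups have sum $B$.\eop

We will reuse the count of machine time made in this proof. Call $\min_i p_{ij}$
the {\em length} of job $j$, and call the machines that attain it {\em fast}
for $j$. The time spent on job $j$ is $\sum_i (t_{ij}/p_{ij})\,p_{ij}$, a
weighted average of its processing times. It is therefore at least the length
of $j$, with equality only if $j$ uses fast machines alone. So, whether or not
splitting is allowed:

\begin{quote}
$(*)$ If the job lengths add up to $mT$, then no schedule has makespan less
than $T$. A schedule with makespan $T$ has no idle time in $[0,T)$ and
processes every job only on its fast machines.
\end{quote}

From now on we specify a job by its length and its fast machines. On any other
machine it takes twice its length, as in the table above, and it is released
at time 0 unless we say otherwise.

Theorem \ref{main} extends to every fixed $m>2$. Give each further machine one
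job of length $3B$ which is fast only there, and make that machine fast for no
other job. By $(*)$, makespan $3B$ is attainable exactly when it was before.

A no-split schedule may in general have more than $m-1$ preemptions, so we
derive the next statement from the instance rather than from the theorem.

\begin{cor}
For $R|r_j,pmtn|C_{\max}$, already with $m=2$, it is NP-hard to decide whether
some optimal schedule has at most $m-1$ preemptions. It is also NP-hard to
minimize the makespan over the schedules with at most $m-1$ preemptions.
\end{cor}
Proof. If splitting is allowed, the above instance always has optimum $3B$:
use Fig.~\ref{fig}, interrupting a partition job during $[B,2B)$ if necessary.
By $(*)$, any schedule with this makespan gives $X$ exactly $B$ time units on
each machine. If it has at most one preemption, then $X$ has one piece on each
machine and every other job has a single piece. So the schedule is no-split,
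and PARTITION has a solution. Conversely, a solution gives the schedule of
Fig.~\ref{fig}, which has one preemption.\eop

\begin{cor}
For \NS, already with $m=2$, it is NP-hard to minimize the makespan over the
no-split schedules that respect a given optimal distribution. This holds for
each of the programs LP1, LP2 and LP3.
\end{cor}
Proof. Assign the partition jobs to machine 1, job $Y$ to machine 2, and half
of $X$ to each machine. This distribution satisfies (\ref{load}) and
(\ref{job}) with $C=3B$. It is optimal for all three programs, since adding
the two inequalities (\ref{load}) gives $2C\ge 6B$ for any distribution. The
schedule of Fig.~\ref{fig} respects it, whatever $P_1$ and $P_2$ are. Hence
the minimum in question is $3B$ if and only if PARTITION has a solution.\eop

\section{Two variations}

\subsection{Simultaneously released jobs}

A third machine can take over the role of the release time. This gives the
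statement in the abstract of \cite{LV}.

\begin{Theorem}
\NS\ is NP-hard if $m=3$ and all jobs are released at time 0.
\end{Theorem}
Proof. Keep the partition jobs, fast only on machine 1, and job $Y$, fast only
on machine 2. Add a job $Y'$ of length $2B$, fast only on machine 3. Let $X$
now be released at time 0, have length $3B$ and be fast on all machines. The
lengths add up to $9B$.

Given a solution to PARTITION, extend Fig.~\ref{fig} by running $X$ during
$[0,B)$ and $Y'$ during $[B,3B)$ on machine 3. Conversely, take a no-split
schedule with makespan at most $3B$. By $(*)$, jobs $Y$ and $Y'$ are single
pieces of length $2B$, so they cover $[B,2B)$ on machines 2 and 3. Job $X$
runs at all times, so it covers $[B,2B)$ on machine 1. As before, it separates
the partition jobs into two groups of length $B$.\eop

\subsection{An arbitrary number of machines}

One pair of auxiliary jobs cuts machine 1 once. With $m-1$ pairs we can cut it
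$m-1$ times.

\begin{Theorem}
\NS\ is strongly NP-hard if $m$ is part of the input.
\end{Theorem}
Proof. We reduce from 3-PARTITION, which is strongly NP-complete \cite{GJ}:
given integers $z_1,\dots,z_{3m}$ strictly between $B/4$ and $B/2$ with sum
$mB$, can they be divided into $m$ groups of sum $B$?

Let $Z_j$ have length $z_j$ and be fast only on machine 1. Put $T=(2m-1)B$.
For $i=2,\dots,m$, put $s_i=(2i-3)B$ and $I_i=[s_i,s_i+B)$. Removing the
intervals $I_i$ from $[0,T)$ leaves $m$ separate gaps of length $B$. Job $Y_i$
has length $s_i+B$ and is fast only on machine $i$. Job $X_i$ is released at
time $s_i$, has length $T-s_i$, and is fast only on machines 1 and $i$. The
lengths add up to $mB+(m-1)(T+B)=mT$, and all times are at most $2T$.

Given the $m$ groups, place them in the gaps on machine 1. Run $X_i$ on
machine 1 during $I_i$, and run $Y_i$ followed by the rest of $X_i$ on machine
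$i$. This is a no-split schedule with makespan $T$.

Conversely, take a no-split schedule with makespan at most $T$, and let
$i\ge 2$. By $(*)$, machine $i$ is busy at time 0, necessarily with $Y_i$. So
$Y_i$ occupies $[0,s_i+B)$, which contains $I_i$. Job $X_i$ runs throughout
$[s_i,T)$, so it occupies machine 1 during $I_i$. Each $Z_j$ therefore lies
within one of the $m$ gaps, and each gap receives total length $B$.\eop

\section{Concluding remarks}

The instance in Theorem \ref{main} is smallest possible in three respects, the
first two assuming P$\ne$NP.

First, two machines are needed. On one machine a no-split schedule is
non-preemptive, and it is optimal to start the jobs as early as possible in
order of release times. Indeed, no job in the last busy period of that
schedule is released before the period begins.

Second, on two machines a positive release time is needed. Gonzalez and Sahni
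\cite{GS} showed that a two-machine open shop without release times has a
non-preemptive schedule, computable in linear time, whose makespan is the
larger of the maximum machine load and the maximum total time of a job. Apply
this to the times $t_{ij}$ of an optimal distribution. The result is a no-split
schedule that meets the lower bound of Section 2.

Third, two auxiliary jobs are needed if, as here and in \cite{V}, the partition
jobs have a common release time $\rho$ and are confined to one machine, say
machine 1. Suppose that $X$ is the only other job, and take a no-split schedule
with makespan $C$. If $X$ has a piece of length $\ell$ between two partition
jobs on machine 1, then $\rho+2B+\ell\le C$. Move that piece to $[C-\ell,C)$,
and run the other pieces of $X$ consecutively from its release time, so that
they end by time $C-\ell$. The partition jobs now fit into $[\rho,\rho+2B)$.
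If $X$ has no such piece, the partition jobs can simply be pushed together. In
both cases they act as one job of length $2B$, so the optimum depends on their
lengths only through the sum.

\end{document}
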